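\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand\cZ{{\mathcal Z}}
\newcommand\up{{\uparrow}}
\newcommand\dn{{\downarrow}}

\begin{document}

\title{Stationary state of the exclusive queue from closed tours and Dyck paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Arita's theorem on the continuous-time
queue with excluded volume and forward hopping.
The stationary flux is a sum of closed tours, in each of which one
particle crosses the queue and one hole comes back.
This proves the matrix product form without any cancellation.
Writing the weights as sums over Dyck paths, we then obtain the
critical line, including the behavior on the line itself, and the
average length and number of particles from geometric series.
The monotonicity of the length distribution follows from the
Cauchy--Schwarz inequality.
No formula or asymptotic estimate for the normalization of the open
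exclusion process is used.
\end{abstract}

\maketitle

\section{Introduction}

In the exclusive queueing process, customers stand on a half line
and walk to the server by the rule of the totally asymmetric simple
exclusion process (TASEP).
Arita \cite{A} introduced the model, found its stationary state in
matrix product form, and determined the rates for which this state
exists.
He also computed the average length and number of particles, and
proved that the probability of the length is strictly decreasing.
Later work is surveyed in \cite{AS}.

The proof in \cite{A} has four parts.
Stationarity is checked by the telescoping calculation of Derrida,
Evans, Hakim and Pasquier \cite{DEHP}.
The critical line is taken from the asymptotics of the open-TASEP
normalization in three regimes.
The averages are derivatives of a two-variable generating function
quoted from \cite{BE}.
The monotonicity is proved in two cases, the harder one by a
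term-by-term comparison of ballot numbers with an auxiliary
sequence.
Uniqueness is assumed there.
Arita and Yanagisawa \cite{AY}, treating discrete time, pointed out
that it follows from general Markov chain theory, and we follow them
on this point.
They reduce stationarity to the known solution of an open TASEP and
compute the generating function by matrix algebra.

Here we replace all four parts.
To each configuration $w$ we attach one closed tour in the state
space, and we send around it a flux equal to the arrival flux out of
$w$.
The relations of the matrix algebra say precisely that these tours
add up to the flux of the process, so the master equation never has
to be expanded.
The remaining parts come from cutting a Dyck path, either at its
returns or in the middle.
Apart from a textbook uniqueness theorem for Markov chains, the
proof is self-contained.

The ingredients have precedents.
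Cycle decompositions of stationary fluxes are classical \cite{K};
for Jackson networks, cycles made by one extra customer appear in
\cite{P}.
Closest to our tours are the bijective proofs for open exclusion
processes \cite{DS,BCEPR,CW,C}, especially that of Cao \cite{C}, in
which an edge is carried across a marked binary tree and back.
Those proofs work on an enlarged state space.
In the queue the length varies, and the tours can be drawn on the
configurations themselves.
Lattice-path expressions for TASEP weights are well known
\cite{BrE,DS,WBE}, and so is their relation to the normalization
summed over all lengths \cite{BJJK}.
The branching structure of a path goes back to Harris \cite{H}.
Our monotonicity argument is the usual one for return probabilities
of reversible chains.

Section~\ref{sec:review} recalls some background and
Section~\ref{sec:model} defines the process.
Section~\ref{sec:main} states and proves the theorem.
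Section~\ref{sec:gen} extends the tour argument, but not the
critical line, to backward hopping.
We conclude in Section~\ref{sec:concl}.

\section{Review of the M/M/1 queue and the TASEP algebra}
\label{sec:review}

\subsection{M/M/1 queueing process}

With arrival rate $\alpha$ and service rate $\beta$, the M/M/1 queue
has the weights $\pi(N)=(\alpha/\beta)^N$.
They are stationary because both steps of the closed tour
$N\to N+1\to N$ carry the same flux $\alpha\pi(N)$.
This is the argument that we shall extend.
For $\alpha<\beta$, the average number of customers is
$\alpha/(\beta-\alpha)$.

\subsection{Algebra of the open TASEP}

The solution \cite{DEHP} of the open TASEP with entry and hopping
rates $p$ and exit rate $\beta$ uses matrices and vectors such that
\begin{align}\label{alg}
\begin{aligned}
 DE&=D+E, & \langle W|E&=\langle W|,\\
 D|V\rangle&=\tfrac{p}{\beta}|V\rangle, & \langle W|V\rangle&=1.
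\end{aligned}
\end{align}
For instance, let $T$ be the semi-infinite matrix with ones just
above the diagonal and zeros elsewhere, and take $D=1+T$,
$E=1+T^{\rm T}$, $\langle W|=(1,0,0,\dots)$ and
$|V\rangle=(1,b,b^2,\dots)^{\rm T}$ with $b=p/\beta-1$.
For a binary word $v$, let $X_v$ be the product obtained by writing
$D$ for each $1$ and $E$ for each $0$.
We need these matrices only to state the result in its original
form.

\section{Model}
\label{sec:model}

Sites are numbered $1,2,\dots$ leftward from the server.
A configuration is a binary word, with $1$ for a particle and $0$
for a hole, read from the leftmost particle to site 1.
The state space $S$ thus consists of the empty word $\emptyset$ and
all finite words beginning with $1$.
We write $L$ for the length of the word and $N$ for its number of
$1$'s.
The moves are
\begin{align}
\begin{aligned}
 w&\to 1w &&\text{(arrival, rate $\alpha$)},\\
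 u10v&\to u01v &&\text{(hop, rate $p$)},\\
 u1&\to u0 &&\text{(service, rate $\beta$)},
\end{aligned}
\end{align}
where $u,w\in S$ and $v$ is any binary word.
A $0$ created at the left end is erased at once.

Given weights $\pi$ on $S$, the \emph{flux} of a move is its rate
times the weight of its starting state.
We call $\pi$ \emph{balanced} if the fluxes into and out of each
state have equal sums, that is, if $\pi$ is a time-independent
solution of the master equation.
A stationary state is a balanced probability distribution.

We use one standard fact (Theorems 3.5.2 and 3.5.3 of \cite{N}).
\begin{itemize}
\item[(U)]
If an irreducible, non-explosive Markov chain on a countable set has
a stationary state, then every nonnegative balanced weight is a
multiple of it.
\end{itemize}
Our process does not explode: arrivals form a Poisson process, and
every other move lowers the sum of the particle positions.
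Irreducibility will be seen below.

\section{Stationary state}
\label{sec:main}

Put $x=\alpha/p$ and define
\begin{align}\label{mpf}
 \pi(\emptyset)=1,\qquad
 \pi(1v)=\frac{\alpha}{\beta}\,x^{|v|}\langle W|X_v|V\rangle ,
\end{align}
where $|v|$ is the length of $v$.
For $x\le\frac14$, put
\begin{align}
 r=\sqrt{1-4x},\qquad c=\frac{1-r}{2},
\end{align}
so that $c$ is the smaller root of $c(1-c)=x$.

\medskip
\noindent\textbf{Theorem} (Arita \cite{A}).
{\itshape
Let $\alpha,\beta,p>0$.
A stationary state exists if and only if
\begin{align}\label{cond}
\begin{cases}
 \alpha\le p/4 & (\beta>p/2),\\
 \alpha<\beta(1-\beta/p) & (\beta\le p/2).
\end{cases}
\end{align}
Under this condition the following hold.

(i) The stationary state is unique and equals $\pi/\cZ$, where
$\cZ=\beta/(\beta-pc)$.
The current through the server is $\alpha$.

(ii) If $\alpha<p/4$, then
\begin{align}\label{means}
 \langle L\rangle=\frac{\alpha}{r(\beta-pc)},\qquad
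 \langle N\rangle=(1-c)\langle L\rangle,
\end{align}
and $\langle L\rangle>\langle N\rangle>\alpha/(\beta-\alpha)$.
If $\alpha=p/4$, both averages are infinite.

(iii) The probability $\lambda_L$ of length $L$ satisfies
$\lambda_0>\lambda_1>\lambda_2>\cdots$.
}
\medskip

The expressions \eqref{means} are Eqs.~(45) and (46) of \cite{A},
simplified by $4x=1-r^2$.

\subsection{Matrix product form}
\label{sec:tours}

In terms of $\pi$, the algebra \eqref{alg} reads
\begin{align}
 \beta\pi(u1)&=\alpha\pi(u), \label{R1}\\
 p\pi(u10v)&=\alpha\pi(u1v)+\alpha\pi(u0v)\quad(u\ne\emptyset),
 \label{R2}\\
 p\pi(10v)&=\alpha\pi(1v), \label{R3}
\end{align}
for $u\in S$ and any word $v$.

The \emph{tour} of $w\in S$ is the closed sequence of moves
\begin{align}\label{tour}
 w\to 1w\to\cdots\to w1\to w0\to\cdots\to w .
\end{align}
After the arrival, the extra $1$ is carried to the right across the
letters of $w$.
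Crossing a $0$ is a hop, and crossing a $1$ changes nothing.
The service turns the extra $1$ into a $0$, which is carried back to
the left.
Now crossing a $1$ is a hop, and crossing a $0$ changes nothing.
At the left end the extra $0$ is erased.
Appendix~\ref{app} lists the first few tours.

For every $w\in S$, send the flux $\alpha\pi(w)$ around the tour of
$w$.
\begin{itemize}
\item
The arrival $w\to1w$ lies only on the tour of $w$.
\item
The service $u1\to u0$ lies only on the tour of $u$.
\item
The hop $u10v\to u01v$ lies only on the return leg of the tour of
$u1v$ and, if $u\ne\emptyset$, on the outward leg of the tour of
$u0v$.
\end{itemize}
By \eqref{R1}--\eqref{R3}, the total sent along each move is exactly
its flux under $\pi$.
A closed tour enters each state as often as it leaves it.
Hence $\pi$ is balanced.

Every nonempty state has the form $u1$ or $u0$ and so lies on the
tour of the shorter state $u$.
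By induction all states communicate with $\emptyset$, and the
process is irreducible.

\subsection{Critical line}
\label{sec:crit}

A Dyck path is a sequence of $2L$ unit steps $\up,\dn$ that starts
and ends at height $0$ and never goes below it.
Its \emph{word} records the steps number $1,3,\dots,2L-1$, with $1$
for $\up$ and $0$ for $\dn$.
These are the steps that start at even heights.
Its \emph{weight} is the product of a factor $\alpha/\beta$ for each
up step from height $0$ and a factor $x$ for every other up step.
We claim that
\begin{align}\label{paths}
 \pi(w)=\text{total weight of the paths with word }w .
\end{align}

A nonempty state ends in $1$ or contains $10$.
Thus \eqref{R1}--\eqref{R3} and $\pi(\emptyset)=1$ determine $\pi$
by induction on the length, and it suffices to check these relations
for the right-hand side of \eqref{paths}.
A path with word $u1$ is a path with word $u$ followed by $\up\dn$,
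which gives \eqref{R1}.
In a path with word $u10v$, the displayed $10$ comes from three
consecutive steps $\up s\dn$.
Replace them by the single step $s$:
\begin{align}
 \up\up\dn\mapsto\up,\qquad \up\dn\dn\mapsto\dn .
\end{align}
This is a bijection onto the paths with word $u1v$ or $u0v$, the
inverse being $s\mapsto\up s\dn$.
It removes one peak $\up\dn$.
That peak starts at positive height, since it follows an up step or
precedes a down step, so the weight is divided by $x$.
This gives \eqref{R2}, and also \eqref{R3} because no path has a
word beginning with $0$.
The claim follows.

In particular $\pi\ge0$.
By (U), a stationary state exists if and only if
$\cZ=\sum_w\pi(w)$ is finite, and it is then $\pi/\cZ$.

An \emph{arch} is a nonempty Dyck path that touches height $0$ only
at its ends.
Let $A\in(0,\infty]$ be the sum of $x^{\#\text{up steps}}$ over all
arches.
A Dyck path is a sequence of $k\ge0$ arches, and the first step of
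each has weight $(p/\beta)x$.
Therefore
\begin{align}\label{Z}
 \cZ=\sum_{k\ge0}(pA/\beta)^k .
\end{align}
An arch is itself a sequence of $k\ge0$ arches, raised by one unit
and enclosed between $\up$ and $\dn$.
So the contribution $A_n$ of arches of height at most $n$ satisfies
\begin{align}
 A_0=0,\quad A_{n+1}=\phi(A_n),\quad \phi(y)=x\sum_{k\ge0}y^k .
\end{align}
By monotone convergence, $A$ is a fixed point of $\phi$ in
$[0,\infty]$.
It is the least one, because $A_n\le y$ by induction for every fixed
point $y$.
The finite fixed points are the real roots of $y(1-y)=x$.
Hence $A=c$ for $x\le\frac14$, and $A=\infty$ otherwise.

By \eqref{Z}, $\cZ$ is finite exactly when
\begin{align}\label{cond2}
 x\le\tfrac14\quad\text{and}\quad c<\beta/p,
\end{align}
and then $\cZ=\beta/(\beta-pc)$.
If $\beta>p/2$, the second inequality is automatic since
$c\le\frac12$.
If $\beta\le p/2$, then \eqref{cond2} is equivalent to
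$x<(\beta/p)(1-\beta/p)$, since $y(1-y)$ increases strictly on
$[0,\frac12]$.
This is \eqref{cond}, boundary included.
Summing \eqref{R1} over $u$ and dividing by $\cZ$ shows that the
current is $\alpha$, which completes (i).

\subsection{Average values}

From now on assume \eqref{cond}.
Choose a Dyck path with probability proportional to its weight.
Its word has the stationary distribution, $L$ is its number of up
steps, and $N$ is its number of up steps from even heights.

By \eqref{Z}, the number of arches of the path is geometric with
ratio $pc/\beta$.
Given this number, the arches are independent, each with law
$x^{\#\text{up steps}}/c$.
Each of them directly encloses $k$ arches with probability
$xc^k/c=(1-c)c^k$, and these are again independent with the same
law.
The two geometric distributions have the means
\begin{align}
 m_0=\frac{pc}{\beta-pc},\qquad m=\frac{c}{1-c}.
\end{align}
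Up steps from height $h$ correspond to arches nested at depth $h$,
so their average number is $m_0m^h$.
Thus
\begin{align}\label{sums}
 \langle L\rangle=m_0\sum_{h\ge0}m^h,\qquad
 \langle N\rangle=m_0\sum_{h\ge0}m^{2h}.
\end{align}
For $\alpha=p/4$ we have $m=1$, and both sums diverge.
For $\alpha<p/4$ we get \eqref{means} from $1-m=r/(1-c)$,
$1+m=1/(1-c)$ and $pc(1-c)=\alpha$.
Finally, \eqref{sums} gives $\langle L\rangle>\langle N\rangle>m_0$,
and $m_0>\alpha/(\beta-\alpha)$ because $\alpha<pc<\beta$.
This proves (ii).

\subsection{Monotonicity of the length}

Let $z_L=\cZ\lambda_L>0$ be the total weight of the Dyck paths with
$2L$ steps.
Between two adjacent heights, such a path goes up as often as it
goes down.
Its weight is therefore unchanged if we give the factor
$\sqrt{\alpha/\beta}$ to every step between heights $0$ and $1$, in
either direction, and $\sqrt{x}$ to every other step.
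With these symmetric factors, let $a_n(h)$ be the total weight of
the nonnegative $n$-step paths from $0$ to $h$.

Cut a Dyck path after $L$ steps, or after $L-1$ steps when $L\ge1$,
and reverse the second piece.
This gives
\begin{align}
 z_L=\sum_h a_L(h)^2=\sum_h a_{L-1}(h)\,a_{L+1}(h).
\end{align}
By the Cauchy--Schwarz inequality, $z_L^2\le z_{L-1}z_{L+1}$, so the
ratios $z_{L+1}/z_L$ are nondecreasing.
If one of them were at least $1$, then $\sum_Lz_L=\cZ$ would
diverge.
Hence all of them are less than $1$.
This proves (iii) and the theorem.

\section{Generalization}
\label{sec:gen}

A variant of the model, also considered in \cite{A}, lets each hop
be reversed at rate $pq$.
Subtract the flux of each backward hop from that of the
corresponding forward hop.
The argument of Section~\ref{sec:tours}, applied to these net
fluxes, shows that $\pi$ is balanced whenever it satisfies
\eqref{R1} and
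\begin{align}
 p\pi(u10v)-pq\pi(u01v)&=\alpha\pi(u1v)+\alpha\pi(u0v),\\
 p\pi(10v)-pq\pi(1v)&=\alpha\pi(1v),
\end{align}
where $u\ne\emptyset$.
These hold for the form \eqref{mpf} if the first line of \eqref{alg}
is changed to
\begin{align}
\begin{split}
 DE-qED&=D+E,\\
 \langle W|E&=(1+pq/\alpha)\langle W| .
\end{split}
\end{align}
This recovers the balanced weights found in \cite{A} for the
variant, including their $\alpha$-dependent boundary vector.
The path formula \eqref{paths} is for $q=0$ only, and we do not
rederive the critical line for $q>0$.

\section{Conclusion}
\label{sec:concl}

The exclusive queue with forward hopping can be solved in the same
two steps as the M/M/1 queue.
Its flux is a sum of closed tours, one for each state, and its
normalization is a geometric series, with the ratio $\alpha/\beta$
replaced by $pc/\beta$.
The curved part of the critical line is where this ratio reaches
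$1$.
The straight part is where the branching of the arches becomes
critical.
There the arches still have finite total weight but have infinite
mean size, which is why for $\beta>p/2$ a stationary state survives
with infinite average length.

\appendix
\section{Example}
\label{app}

The tours of the four shortest states are
\begin{align*}
 &\emptyset\to1\to\emptyset,\\
 &1\to11\to10\to1,\\
 &10\to110\to101\to100\to10,\\
 &11\to111\to110\to101\to11 .
\end{align*}
The hop $110\to101$ lies on the last two, in agreement with
$p\pi(110)=\alpha\pi(10)+\alpha\pi(11)$.

The five Dyck paths with six steps are
\begin{align*}
\begin{array}{ccc}
 \text{path}&\text{word}&\text{weight}\\ \hline
 \up\up\dn\up\dn\dn&100&\alpha^3/(p^2\beta)\\
 \up\up\dn\dn\up\dn&101&\alpha^3/(p\beta^2)\\
 \up\up\up\dn\dn\dn&110&\alpha^3/(p^2\beta)\\
 \up\dn\up\up\dn\dn&110&\alpha^3/(p\beta^2)\\
 \up\dn\up\dn\up\dn&111&\alpha^3/\beta^3
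\end{array}
\end{align*}
Adding the third and fourth rows gives
$\pi(110)=\alpha^3(p+\beta)/(p^2\beta^2)$, as listed in \cite{A}.

\end{document}
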